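# Honest Reporting in the Robust Peer Truth Serum: A Short Proof of the Optimality Theorem

Claude

*Autonomous unpublished manuscript*

When crowd workers are paid for agreeing with each other, they may earn more by coordinating than by reporting what they observe. Radanovic, Faltings and Jurca (2016) showed when their Robust Peer Truth Serum for Crowdsourcing avoids this. They consider finitely many answers, $n\ge 2$ independent tasks, and a large pool of workers with fully mixed, self-predicting beliefs. If the reward covers the cost of effort and the correlation between distinct answers is below an explicit threshold, then honest reporting is a strict equilibrium with maximal profit.

We give a short, self-contained proof of this theorem with the same threshold for every $n$. A symmetry argument yields the expected payoff. One linear inequality then bounds the payoff of every strategy profile by a function of a single probability $q$. This function is concave in $(1-q)^{n-1}$ and stationary at the honest profile.

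**Additional Key Words and Phrases:** Crowdsourcing; Peer Prediction; Equilibrium Selection; Concavity

## 1. INTRODUCTION

A requester who buys judgements from a crowd usually cannot check them. She can, however, compare the reports that different workers give on one task, and suitable payments based on such comparisons make honesty an equilibrium ([Miller et al. 2005; Prelec 2004]). The difficulty is that other equilibria may pay more. One therefore wants a mechanism under which workers gain nothing by jointly ignoring or distorting their observations.

[Dasgupta and Ghosh 2013] achieved this for binary answers by using several tasks. [Radanovic et al. 2016] combined their approach with the Peer Truth Serum of [Jurca and Faltings 2011] to obtain the Robust Peer Truth Serum for Crowdsourcing (RPTSC). Their main result, Theorem 4.7 of that paper, allows any finite set of answers and some positive correlation between distinct answers, with a tolerance that depends on the number $n$ of sampled tasks.

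The proof in [Radanovic et al. 2016] has several stages. It computes the expected payoff by a binomial summation, proves the equilibrium property under a different condition, compares the two conditions, and excludes equilibria with low effort. It then optimizes over reporting strategies in two steps, using an auxiliary lemma on the derivative of a polynomial.

Short arguments are known at the two ends of the range of $n$. For $n=2$ the score is equivalent in expectation to that of Dasgupta and Ghosh, for which [Shnayder et al. 2016] gave a much simpler analysis based on linearity. The limit $n\to\infty$ takes a few lines in [Radanovic et al. 2016, Section 4]. Neither argument controls the nonlinear factor that appears for $2<n<\infty$. Other work obtains related guarantees for different payment rules ([Kong and Schoenebeck 2016; Kamble et al. 2018; Kong 2019; Aznag et al. 2026]), or builds on the original analysis of RPTSC ([Kanaparthy et al. 2021]). We know of no simpler proof for general $n$. Our comparison is with the original article, as we have not examined the proofs in the longer treatments [Radanovic 2016; Faltings and Radanovic 2017].

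### Contributions

We prove the optimality theorem in its original setting and under its original conditions on effort and beliefs. The proof uses no earlier result, and it simplifies the original in three ways:

- The expected payoff is affine in the probability of matching the peer, and two of its values can be read off directly. This replaces the binomial summation.
- A change of variable makes the bound on the payoff concave. This replaces the two-step optimization and its auxiliary lemma.
- The resulting inequality holds whatever the other workers do, and it is strict for a misreport against honest workers. The separate equilibrium theorem, the comparison of conditions and the analysis of low-effort equilibria are no longer needed.

The theorem, the payoff formula and the threshold are due to [Radanovic et al. 2016]. Several ingredients also come from there: writing the payoff with a geometric sum, summing the self-predicting inequality against a strategy, and differentiating at the honest profile. The function $F$ below appears, in a different parametrization, in their Lemma B.1. The symmetry we use is a standard exchangeability argument. Our main addition is the variable in which $F$ is concave. Complete proofs are in Appendix B.

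## 2. THE ROBUST PEER TRUTH SERUM FOR CROWDSOURCING

### 2.1. The mechanism

RPTSC pays more for a match when the matched answer is rare in a sample of reports. Its parameters are a sample size $n\ge2$ and a scale $\alpha>0$.

> **ALGORITHM 1:** RPTSC ([Radanovic et al. 2016])
>
> To score a worker $w$ who reports $y$:
>
> 1. Draw the report of one other worker on the same task, her *peer*.
> 2. Draw one *reference* report from each of $n-1$ other tasks.
> 3. Let $N$ be the number of these $n$ reports that equal $y$, and pay
>
> $$\tau=\begin{cases}\alpha\left(\dfrac{n}{N}\,\mathbb 1_{\text{peer reports }y}-1\right)&\text{if }N>0,\\[4pt] 0&\text{if }N=0.\end{cases}\tag{1}$$

### 2.2. Example

Let $\alpha=1$. Suppose a worker's prior over answers $(a,b,c)$ is $(0.2,0.2,0.6)$, and that after observing $a$ her belief about her peer is $(0.56,0.24,0.2)$. She reports $a$. The others are honest, except that they report $a$ with probability $\varepsilon$ when they observe $b$.

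By Lemma 4.1 below, her expected payoff for $n=2$ is $0.36+0.04\varepsilon$, so she gains from their misreports. For $n=3$ it is

$$(0.36+0.04\varepsilon)(1.8-0.2\varepsilon)=0.648-0.008\varepsilon^2 .$$

The second factor is the discount for giving a more common answer, and here it is just strong enough to cancel the gain. The theorem gives a general condition under which this happens.

## 3. FORMAL SETTING

We use the model of [Radanovic et al. 2016, Section 3].

### 3.1. Tasks and workers

Tasks are independent and a priori alike. Their answers lie in a finite set $\mathcal X$ with at least two elements. Each task is given to at least two risk-neutral workers drawn at random from a large pool, and each worker is scored on one task.

A worker $w$ first chooses low effort $e_0$ or high effort $e_1$, at costs $c_w(e_0)<c_w(e_1)$. High effort gives her an *evaluation* $X_w\in\mathcal X$. Low effort gives her no information, written $X_w=\emptyset$. She then makes a report, which depends on the task only through $X_w$. Both choices may be randomized. Her *profit* is her payoff minus her cost. The *honest* strategy is to choose $e_1$ and report $X_w$.

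### 3.2. Workers' beliefs

Worker $w$ has a prior $P(z)$ about another worker's evaluation, and a posterior $P(z|x)$ about her peer's evaluation when her own is $x$. These beliefs may differ between workers, although we omit the index $w$. They are *fully mixed*, so all these probabilities lie in $(0,1)$. Without effort she learns nothing: $P(z|\emptyset)=P(z)$.

Since workers are drawn at random from a large pool, the strategies of the others matter to $w$ only through their average. Let $K(y|z)$ be the probability that another worker reports $y$ when her evaluation is, or with effort would have been, $z$. A worker with low effort contributes a term that does not depend on $z$. Thus $K$ covers asymmetric strategies and all mixtures of effort levels. Set

$$Q(y)=\sum_z K(y|z)P(z),\qquad Q(y|x)=\sum_zK(y|z)P(z|x).\tag{2}$$

Given $X_w=x$, the $n$ sampled reports are independent. The peer's report has distribution $Q(\cdot|x)$, and each reference report has distribution $Q$.

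Write $\rho(z|x)=P(z|x)/P(z)-1$ for the relative change in belief.

*Definition 3.1.* The beliefs of $w$ are *self-predicting* if $\rho(z|x)<\rho(x|x)$ for all distinct $x,z\in\mathcal X$. Her *self-predictor* is the least $\Delta_w\in[0,1]$ such that

$$\rho(z|x)\le\Delta_w\,\rho(x|x)\qquad\text{for all }z\ne x.\tag{3}$$

We assume that all beliefs are self-predicting. Because $\sum_zP(z)\rho(z|x)=0$, this gives $\rho(x|x)>0$. The original definition has a strict inequality in (3). Any number that satisfies the strict version also satisfies ours, so the original hypotheses imply those used here.

### 3.3. Subjective equilibrium

Each worker computes expectations with her own beliefs. The honest profile is a *strict equilibrium* if, against honest workers, high effort is her only best choice and $x$ is her only best report after each evaluation $x$. These comparisons do not involve the beliefs of the others, so the equilibrium is ex-post subjective in the sense of [Witkowski and Parkes 2012], at both stages of the game.

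## 4. ANALYZING THE ROBUST PEER TRUTH SERUM

### 4.1. Expected payoff

For $s\in[0,1]$ define

$$g(s)=\sum_{k=0}^{n-2}(1-s)^k\ \ge 1,\qquad h(s)=s\,g(s)=1-(1-s)^{n-1}.\tag{4}$$

**LEMMA 4.1** ([Radanovic et al. 2016, Lemma 4.1]). *The expected payoff for report $y$ after $x\in\mathcal X\cup\{\emptyset\}$ is*

$$U(y|x)=\alpha\,\big(Q(y|x)-Q(y)\big)\,g\big(Q(y)\big).\tag{5}$$

In particular, low effort has expected payoff $0$, since $Q(y|\emptyset)=Q(y)$. In the honest profile, the expected payoffs after and before the evaluation are

$$U^*(x)=\alpha\,\rho(x|x)\,h\big(P(x)\big),\qquad \bar\tau_w(\alpha)=\mathbb E\big[U^*(X_w)\big].\tag{6}$$

### 4.2. Optimality

For $p\in(0,1)$, the threshold of [Radanovic et al. 2016] is

$$D(p)=1-\frac{(n-1)\,p\,(1-p)^{n-2}}{1-(1-p)^{n-1}}=1-\frac{h'(p)}{g(p)}=-\frac{p\,g'(p)}{g(p)}.\tag{7}$$

The last equality follows from $h'(p)=g(p)+p\,g'(p)$. The first expression shows that $D(p)<1$.

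**THEOREM 4.2** ([Radanovic et al. 2016, Theorem 4.7]). *In the setting of Section 3, assume that every worker $w$ satisfies*

$$\bar\tau_w(\alpha)>c_w(e_1)-c_w(e_0),\tag{8}$$

$$\Delta_w\le D\big(P(x)\big)\qquad\text{for all }x\in\mathcal X.\tag{9}$$

*Then the honest profile is a strict equilibrium of RPTSC, and no strategy profile gives any worker a higher expected profit.*

Condition (9) can be read as a first-order condition. Let $p=P(x)$, and suppose, as in Section 2.2, that the others sometimes report $x$ after some $z\neq x$, so that $Q(x)=p+s$. Then

$$U(x|x)=\alpha\big(p\,\rho(x|x)+s\,\rho(z|x)\big)\,g(p+s).$$

The derivative at $s=0$ is $\alpha\, g(p)\big(\rho(z|x)-D(p)\rho(x|x)\big)$, which (9) makes nonpositive. The proof has to pass from such small deviations to all deviations, and concavity does this.

### 4.3. Incentive compatibility

The original paper also proves the equilibrium property alone, under a weaker bound on $\Delta_w$. Theorem 4.2 does not depend on this result. We include it for completeness, with essentially its original proof.

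**PROPOSITION 4.3** ([Radanovic et al. 2016, Theorem 4.3]). *In the setting of Section 3, assume that every worker $w$ satisfies (8) and*

$$\Delta_w\le\frac{1-(1-P(x))^{n-1}}{1-P(x)^{n-1}}\qquad\text{for all }x\in\mathcal X.\tag{10}$$

*Then the honest profile is a strict equilibrium of RPTSC.*

### 4.4. Limiting cases

For $n=2$ we have $g=1$ and $D=0$. The proof of Theorem 4.2 then just discards nonpositive terms from a sum, as in the analysis of [Shnayder et al. 2016]. As $n\to\infty$, we have $g(q)\to1/q$ and $D\to1$, and the proof becomes the large-sample argument of [Radanovic et al. 2016]. The linear bound (11) below interpolates between these two arguments, with weight $D(P(x))$.

## 5. CONCLUSIONS

In the setting of Section 3 and under conditions (8) and (9), both the strictness and the optimality of honest reporting follow from one inequality. The threshold in (9) is the elasticity of the discount $g$, and the global statement follows because $g$ is a concave function of $h$. These are the only special features of the discount that the proof uses, which may help in analyzing other rules that reward rare agreements.

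# Appendix

## A. NOTATION

For a worker with evaluation $x$ and report $y$, the proofs use these abbreviations.

| Symbol | Definition |
|---|---|
| $q$ | $Q(y)$, the probability that a reference report equals $y$ |
| $u$ | $Q(y\mid x)$, the probability that the peer's report equals $y$ |
| $p$ | $P(x)$, which lies in $(0,1)$ |
| $r$ | $\rho(x\mid x)$, which is positive |
| $d$ | $D(p)$, which is less than $1$ |

## B. PROOFS

### Proof of Lemma 4.1

*Statement:* The expected payoff is $\alpha(u-q)\,g(q)$.

PROOF. If $q=0$, then $u=0$ by (2) and full mixing. Hence $N=0$ and the payoff is $0$.

Fix $q>0$ and let $u$ vary over $[0,1]$. Conditioning on whether the peer reports $y$ shows that the expected payoff is affine in $u$. We evaluate it at two points.

- At $u=0$, the payoff is $-\alpha$ if some reference report equals $y$, and $0$ otherwise. Its mean is $-\alpha h(q)=-\alpha q\,g(q)$.
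- At $u=q$, all $n$ sampled reports equal $y$ independently with the same probability. Given $N>0$, the peer is among the $N$ matches with probability $N/n$, so (1) has mean $0$.

The affine function with these two values is $\alpha(u-q)\,g(q)$. □

### Proof of Theorem 4.2

*Statement:* Under (8) and (9), the honest profile is a strict equilibrium and maximizes every worker's expected profit.

PROOF. Fix a worker $w$, an arbitrary $K$, an evaluation $x\in\mathcal X$ and a report $y$.

*Part 1: a linear bound.* By (3) and (9), every $z\in\mathcal X$ satisfies

$$P(z|x)-P(z)\le r\,P(z)\,\big(d+(1-d)\mathbb 1_{z=x}\big),$$

with equality for $z=x$. Multiplying by $K(y|z)$ and summing over $z$ gives

$$u-q\ \le\ r\big(dq+(1-d)\,p\,K(y|x)\big)\ \le\ r\big(dq+(1-d)p\big).\tag{11}$$

The last inequality is strict if $K(y|x)<1$. By Lemma 4.1,

$$U(y|x)\le\alpha\, r\,F(q),\qquad\text{where }F(s)=\big(ds+(1-d)p\big)\,g(s).$$

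*Part 2: concavity.* By (7), $F'(p)=d\,g(p)+p\,g'(p)=0$. In the variable $v=(1-s)^{n-1}\in[0,1]$, equation (4) gives

$$F=d\,(1-v)+(1-d)\,p\sum_{k=0}^{n-2}v^{k/(n-1)}.$$

This is concave in $v$, because $d<1$ and all exponents lie in $[0,1)$. Since $dv/ds\ne0$ at $s=p$, the point $v=(1-p)^{n-1}$ is stationary, and hence a global maximum. Thus $F(q)\le F(p)=h(p)$, and so

$$U(y|x)\le U^*(x),\qquad\text{strictly if }K(y|x)<1.\tag{12}$$

*Conclusion.* Whatever the others do, (12) bounds the expected profit of $w$ from high effort by $\bar\tau_w(\alpha)-c_w(e_1)$. This is her profit in the honest profile. Low effort yields $-c_w(e_0)$ by Lemma 4.1, which is strictly less by (8). Randomizing only averages these quantities, so the honest profile has maximal profit.

If the others are honest, then $K(y|x)=0$ for $y\ne x$, so (12) is strict for every misreport. As low effort is also strictly worse, the honest profile is a strict equilibrium. □

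### Proof of Proposition 4.3

*Statement:* Under (8) and (10), the honest profile is a strict equilibrium.

PROOF. Against honest workers, Lemma 4.1 gives $U(y|x)=\alpha\,\rho(y|x)\,h(P(y))$. Let $y\neq x$. If $\rho(y|x)\le0$, then $U(y|x)\le0<U^*(x)$.

Otherwise both $\rho(x|x)$ and $\rho(y|x)$ are positive. Since $\sum_zP(z)\rho(z|x)=0$, there is a third answer, so $P(y)<1-p$. The function $h$ is strictly increasing, and (10) says that $\Delta_w\,h(1-p)\le h(p)$. Therefore

$$U(y|x)<\alpha\,\Delta_w\,r\,h(1-p)\le\alpha\,r\,h(p)=U^*(x).$$

Finally, low effort yields $-c_w(e_0)$, which by (8) is less than the honest profit. □
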